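# Blockchain Privacy Through Mixing Services: a Pigeonhole Proof of an Impossibility Result

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing services pay relays to hide the origin of funds, and those payments invite fake relays. Simoes, Ferreira, Menasche and Campos showed that a zero-sum scheme with equal rewards, whose charge depends only on route length and is positive for some length, cannot deter both the sender and the relays from inventing such nodes. We prove their theorem by the pigeonhole principle, with no payoff formulas. The fake relays' reward is financed by at least two real participants, so one of them contributes less than all of it and gains by owning the fakes. The proof covers every route with a positive charge and every positive number of fakes. For completeness, we also verify the same authors' NP-hardness reduction for merge avoidance.

## 1. Introduction

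A public ledger lets anyone follow a coin. Users can respond by keeping their coins in separate transactions, which is called *merge avoidance*, or by passing them through paid intermediaries, who form a *mixing service*. Simoes et al. [8] found a limit to each approach. Optimal merge avoidance is NP-hard, and a natural class of reward schemes for mixing is always open to attack through fake identities. The second result is the one they prove in detail, and it is the main subject of this note.

Suppose that Alice pays Bob to mix her funds. Either of them could claim that a second mixer took part, and pocket its fee of, say, one coin. To deter Alice, that claim must raise her bill by at least one coin. To deter Bob, it must lower his own fee by at least one coin. The two of them then give up at least two coins while the fake mixer receives one, which is impossible if money is conserved. Our proof is this observation, applied to a route of any length.

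| | proof in [8] | proof given here |
|---|---|---|
| payoff formulas | one for each kind of attacker | none |
| intermediate step | two bounds relating the rewards at two route lengths | the real nodes lose what the fakes receive |
| conclusion | the bounds are incompatible | pigeonhole |

*Table 1: Two proofs of the impossibility result.*

**Prior art.** The only earlier proof of the impossibility result that we know of is the original [8, Theorem 3.2]. Fake relays, and geometrically decreasing rewards as a defence against them, appear in Chen and Chan's MobiCent [1]. The closest argument to ours is that of Ersoy et al. [3, Lemma 2], who add up the incentive constraints of all relays and compare the sum with the fee. In their model the fee is fixed and the payer is not an attacker. Zheng et al. [11, Proposition 1] use, as we do, the fact that a mechanism cannot see who is behind a new identity. The underlying principle is classical in economics: a balanced budget cannot make several parties each bear the whole of one cost. See Holmström [5] on teams and Cooter [2] on liability. We apply that principle to the reward of the fake relays.

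**Contributions.** We simplify one result of [8] and fill in the details of the other.

***A simpler proof of the impossibility result:*** for zero-sum, length-dependent, uniform schemes, we find a profitable attack on every route with a positive charge. The proof cites no other result. Unless the fakes are unpaid, a trivial case, it does not even distinguish the sender from the relays.

***A verification of the hardness result:*** the reduction is stated in one sentence in [8]. We write it out and claim no simplification of it.

## 2. Merge Avoidance

Addresses that fund the same transaction probably have the same owner. Merge avoidance, proposed by Hearn [4], withholds this clue by replacing the transaction with several smaller ones. Each of them costs a fee, so one wants as few as possible.

### Hardness of Optimal Merge Avoidance

**Definition 1 (Multi-target merge avoidance).** We are given positive integer inputs $s_1,\dots,s_\ell$ and outputs $t_1,\dots,t_r$ with equal totals. A solution is a matrix of nonnegative integers $m_{i,j}$ with row sums $s_i$ and column sums $t_j$. Each positive entry counts as one transaction, and the number of transactions is to be minimized.

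**Theorem 1 ([8]).** *Multi-target merge avoidance is NP-hard, even with two outputs.*

*Proof.* It is NP-complete to decide whether given positive integers $a_1,\dots,a_\ell$ can be divided into two groups of equal sum [6]. Take $s_i=2a_i$ and $t_1=t_2=\sum_i a_i$. Every input needs at least one transaction. Hence $\ell$ transactions suffice exactly when the outputs can be met without splitting any input, that is, exactly when the two groups exist. ∎

The closely related problem of settling debts with the fewest transfers was already known to be NP-hard [9], even in the strong sense [7].

## 3. Mixing Services

We use the model and terminology of [8].

**Definition 2.** A *concealment route* of *length* $n\ge1$ is a sequence of nodes $(r_0,r_1,\dots,r_n)$, where $r_0$ is the *applicant* and the others are *concealers*. A *reward scheme* assigns a charge to the applicant and a reward to each concealer.

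**Definition 3.** In an *edge insertion attack*, one node of the route adds $k\ge1$ fresh identities, called *Sybils*, as concealers. A concealer puts them just before itself, and the applicant puts them just after itself. The scheme is applied to the longer route, and the attacker collects the Sybils' rewards in addition to its own reward or charge. The attack is *profitable* if it leaves the attacker strictly better off than on the honest route. A scheme *prevents* a kind of attack if no attack of that kind is profitable.

### Impossibility Result

The scheme that charges and pays nothing has no profitable attack, so some charge must be assumed positive. This assumption is implicit in [8], whose final contradiction needs the reward on the honest route to be positive. We make it explicit and add no other hypothesis.

**Theorem 2 ([8]).** *Suppose that a reward scheme has these three properties.*

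- ***Zero-sum:*** *the applicant's charge equals the sum of the concealers' rewards.*
- ***Length-dependency:*** *the length of the route determines the charge.*
- ***Uniformity:*** *the concealers on a route all get the same reward.*

*Then, on every route with a positive charge and for every $k\ge1$, some node has a profitable attack with $k$ Sybils. In particular, if the scheme ever charges a positive amount, it cannot prevent both attacks by the applicant and attacks by concealers.*

*Proof.* Add $k$ Sybils to the route and let $p$ be their total reward. By the three properties, the length determines every payment, so the choice of attacker affects only who collects $p$. We may assume $p>0$: otherwise no concealer gets a positive reward, and the applicant escapes its charge by attacking.

Both routes are zero-sum. So, before $p$ is collected, the original nodes are together poorer by exactly $p$ than on the honest route. There are at least two of them, so one is poorer by less than $p$, or not poorer at all. That node profits by forging the Sybils and collecting $p$. ∎

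***Comparison with the original proof.*** Write $R(n)$ and $C(n)$ for the reward and the charge at length $n$. The proof in [8] computes an attacking concealer's income, $(k+1)R(n+k)$, and an attacking applicant's net cost, $C(n+k)-kR(n+k)=nR(n+k)$. It turns these into an upper and a lower bound on $R(n+k)$ and shows that the bounds conflict. That proof is already elementary, but both computations remain even if one fixes $k=1$, and both depend on equal rewards. The second paragraph of our proof replaces them. It uses only that credits are conserved, that $p>0$, and that the payments do not depend on who attacks.

***Relaxing uniformity and length-dependency.*** On a route with one concealer, both possible attackers put their Sybils in the same place. The same argument therefore works without two of the three properties.

**Corollary 3.** *Suppose that a zero-sum scheme gives every concealer a positive reward, and that its payments are an arbitrary function of the reported route. On a route $(r_0,r_1)$ where a fresh identity $s$ is available to either node, one of the two has a profitable attack.*

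*Proof.* Either node can report $(r_0,s,r_1)$, with the same resulting payments. Let $p>0$ be the reward of $s$ and apply the second paragraph of the proof of Theorem 2. ∎

***Relaxing zero-sum.*** The count also shows how far from zero-sum a safe scheme must be. Let the charge $C(n)$ and the common reward $R(n)$ depend only on length, and let the scheme destroy the difference $B(n)=C(n)-nR(n)$. One Sybil earns $p=R(n+1)$ and makes the $n+1$ original nodes together poorer by $p+B(n+1)-B(n)$. To be deterred, each must be poorer by at least $p$. Preventing both kinds of attack thus requires

$$B(n+1)-B(n)\ \ge\ n\,R(n+1).$$

This bound is attained. Take geometrically decreasing rewards, as in [1, 10], namely $R(n)=2^{-n}$, and charge $C(n)=1-2^{-n}$. Then $B(n)=1-(n+1)2^{-n}\ge0$, and equality holds above. Adding $k$ Sybils makes each original node poorer by $(2^k-1)2^{-n-k}$, while the Sybils earn $k\,2^{-n-k}$ in total. Since $2^k-1\ge k$, no attack by a single node is profitable. The zero-sum hypothesis therefore cannot be dropped from Theorem 2.

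***Discussion.*** As in [8], the results assume that identities are free and that both the applicant and the concealers can insert them. They do not apply to protocols that rule out one kind of insertion by other means, for example by fixing the route cryptographically before the concealers see it.
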